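# Stable Selection of Solutions to Parametric Variational Inequalities via Index Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative solvers for parametric variational inequalities (PVIs) learn a distribution over the solutions of each instance. A recent analysis assumes that this distribution is Wasserstein-Lipschitz in the parameter. Without monotonicity it is unclear that such a distribution exists, because solutions appear and vanish in pairs. We construct a sampler that picks one point from any set of odd cardinality in a bounded region of $\mathbb R^n$. With a shared seed, the expected displacement of its output is at most $O(n^8)$ times the total displacement of the points, even when pairs are created and cancelled. The constant is independent of the number of points and of their spacing.

This gives two selection theorems. First, take a continuous PVI with uniformly bounded convex feasible sets, a convex parameter domain, at most $k$ solutions per instance, and a solution map that is upper Lipschitz with modulus $v$. It has an $O(n^8kv)$-Lipschitz distribution on its exact solutions, and the factor $kv$ is optimal. Second, take any jointly Lipschitz operator, a fixed compact convex feasible set, and a bounded open convex parameter domain of any dimension. Almost every constant shift of the operator admits a single-valued exact solution map of bounded variation. Likewise, every proper, locally Lipschitz self-map of $\mathbb R^n$ of nonzero degree has a right inverse of locally bounded variation. These results concern existence and regularity, not efficient computation.

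## 1 Introduction

Variational inequalities (VIs) describe equilibria of games, markets and networks, as well as stationary points of constrained optimization problems (Facchinei & Pang, 2003). In a parametric VI, the operator $F_w$ and the feasible set $\mathcal X_w$ depend on an input $w$. One would like to learn the solution set $\mathcal S(w)$, or part of it, from solved examples.

When $\mathcal S(w)$ has several elements, a continuous single-valued solution map may not exist. Anonymous (2027) therefore uses flow matching to learn a distribution $p(\cdot\mid w)$ supported on $\mathcal S(w)$. Assumption A3 of that work requires

$$\mathbb W_1\big(p(\cdot\mid w),p(\cdot\mid w')\big)\le H'\|w-w'\|. \tag{1}$$

This is a condition on the labeling process, and the work does not determine when any labeling process can meet it. The question matters for the whole approach, since distributions remove the discontinuity of solution maps only if regular distributions exist.

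The main obstacle is a *fold*, where two solutions meet and disappear. At a fold, the solution set typically jumps in Hausdorff distance, and so does the uniform distribution on it. Degree theory supplies an object that passes through folds continuously: the solutions counted with their indices. This is a signed measure, however, and cannot be sampled. We show how to replace it by a random solution while losing only a factor polynomial in the dimension.

**Contributions.** (i) We construct a shared-seed sampler for odd sets, and for signed point configurations of positive total charge, that is Lipschitz in expectation with constant $O(n^8)$. (ii) For continuous PVIs over a convex parameter domain with boundedly many solutions, we show that the one-sided upper Lipschitz property yields a distribution satisfying (1), with optimal dependence on the number of solutions. This includes bounded affine PVIs with finite solution sets whose parameters enter the constant terms. (iii) For Lipschitz PVIs on a fixed compact convex set, we obtain an exact solution map of bounded variation (BV) after almost every constant shift of the operator. No bound on the number of solutions is available here, so the independence in (i) is essential to the proof.

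## 2 Related Work

**Stability of variational inequalities.** Strong regularity gives a locally unique Lipschitz solution (Robinson, 1980). For canonically perturbed VIs over polyhedra, the two-sided Aubin property already forces strong regularity (Dontchev & Rockafellar, 1996), so it excludes folds. Robinson (1981) proved that polyhedral multifunctions are upper Lipschitz, which permits solutions to vanish. Theorem 4.2 turns this one-sided estimate into a two-sided estimate for a distribution. The use of indices to follow solutions goes back to Browder (1960) and, for games, Shapley (1974).

**Selections and inverses.** The Steiner point gives Lipschitz selections of Hausdorff-Lipschitz maps with compact convex values (Aubin & Frankowska, 1990). Lipschitz maps on finite sets in the Hausdorff metric are studied by Kovalev (2026). That metric does not allow cancellation. The selection theorem of Michael (1956) gives continuous measure-valued selections of lower semicontinuous maps, and so also yields a distribution as in Theorem 4.2-(a), but with no modulus. The BV dependence of signed fibers on the base point is known (Ambrosio & Kirchheim, 2000; Jerrard & Soner, 2002), as is the BV regularity of inverses of $W^{1,n-1}$ homeomorphisms (Csörnyei et al., 2010). Our addition is to extract one BV branch without injectivity or a bound on multiplicity.

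**Correlated sampling and learned solution maps.** We borrow shared random proposals from Kleinberg & Tardos (2002), sequential Poisson sampling across scales from Li & Anantharam (2019), and colored covers from the theory of Nagata dimension (Lang & Schlichenmaier, 2005). Multiscale couplings usually pay for every scale. For arbitrary planar distributions, an unbounded loss is unavoidable (Naor & Schechtman, 2007). Our task is different, and integrality lets us avoid such a loss. Learning methods for multivalued solution maps include Liang & Chen (2024) and Jore & Liu (2026). We study the regularity available to their training targets.

## 3 Problem Setup and Index-Sampling Method

**Parametric variational inequalities.** For $w\in\mathcal W\subseteq\mathbb R^p$, let $\mathcal X_w\subset\mathbb R^n$ be nonempty, compact and convex, and let $F_w:\mathbb R^n\to\mathbb R^n$ be continuous. The solution set

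$$\mathcal S(w)=\{x\in\mathcal X_w: F_w(x)^\top(y-x)\ge0\ \ \forall y\in\mathcal X_w\}$$

is the zero set of $\Phi_w(x)=x-\Pi_{\mathcal X_w}(x-F_w(x))$, where $\Pi$ denotes Euclidean projection. The *index* of an isolated solution is its local Brouwer degree. If $\mathcal S(w)$ is finite, the indices sum to one, because $\Phi_w(x)-x$ is bounded.

**Configurations.** Fix a bounded set $\Omega\subset\mathbb R^n$. A *configuration* $\tau$ is a finite multiset in $\Omega$, in one of two models.

- In the *unsigned* model, every point is *active* and every pair is *admissible*.
- In the *signed* model, each point has a sign. Positive points are active, and pairs of opposite sign are admissible.

We identify configurations that differ by admissible pairs of coincident points. Removing all such pairs gives the *reduced* configuration. Call $\tau$ *unbalanced* if no family of disjoint admissible pairs covers all its active points. This means odd cardinality in the first model and positive total charge in the second.

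Let $d(\tau,\tau')$ be the infimum of the total Euclidean displacement over finite sequences of single-point moves in $\Omega$ that turn $\tau$ into $\tau'$. Creating and cancelling coincident pairs is free. For signed configurations of equal total charge, viewed as measures, Kantorovich–Rubinstein duality and integrality of the assignment problem give

$$d(\tau,\tau')=\sup\Big\{\int\varphi\,\mathrm d(\tau-\tau'):\ \varphi\text{ is 1-Lipschitz}\Big\}. \tag{2}$$

**Cubes and regions.** In the construction and in Appendix B, distances and diameters use the maximum norm $|\cdot|$. Put

$$\Delta=n+1,\qquad \Lambda=64\Delta,\qquad \lambda=\frac1{4\Lambda},\qquad \ell_j=\ell_0\Lambda^{-j},\qquad r_j=8\Delta\ell_j,$$

with $\ell_0>0$ chosen so that $\operatorname{diam}\Omega\le r_0$. Note that $r_{j+1}=\ell_j/8$.

For $j\ge1$ and $c\in\{0,\dots,n\}$, consider the points all of whose coordinates are at distance greater than $\ell_j$ from $8\ell_j(c+\Delta\mathbb Z)$. The components of this set are the *cubes* of level $j$ and color $c$. For a level-$j$ cube $Q$ and $t\in[0,1]$, define the *region* and the *hull*

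$$Q[t]=\{y:\operatorname{dist}(y,Q)\le(2+t)r_{j+1}\},\qquad Q^+=Q[1].$$

A *state* is either a pair $(Q,t)$, with the level of $Q$ and region $Q[t]$, or the *root*, with level $0$ and region $\mathbb R^n$. A cube is *eligible* in a state if its level is larger and its hull lies in that state's region.

**Weights.** A *plan* is a family of disjoint admissible pairs in $\tau$. Its cost for $Q$ is the sum of the pair lengths, plus $\operatorname{dist}(z,\mathbb R^n\setminus Q)$ for each unpaired active point $z$. Let $c_\tau(Q)$ be the minimum cost. For a level-$j$ cube, set

$$h(Q)=\min\{1,c_\tau(Q)/\ell_j\},\qquad a(Q)=\lambda^jh(Q).$$

For a state $s$, let $N(s)$ be the sum of the weights $a(Q)$ over cubes eligible in $s$.

**The sampler.** Give each level-$j$ cube an independent Poisson clock of rate $\lambda^j$. Each ring carries independent uniform marks $u,t\in[0,1]$. The clocks and marks form the *seed*, which is shared by all configurations.

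Start at the root. When an eligible cube $Q$ rings with $u<h(Q)$, move to $(Q,t)$. The output $X(\tau)$ is the point to which the visited regions shrink.

Three features of the construction drive the analysis. A short isolated pair has weight proportional to its length, so it can vanish gradually. The sampler can skip levels, which lets us compare a perturbed run with an unperturbed one. Finally, the random margin $t$ makes it unlikely that a given point lies very near the boundary of a region.

## 4 Theoretical Analysis

We first bound the sensitivity of the sampler, then apply it to PVIs. Throughout, $C_n=Cn^8$ for an absolute constant $C$. *All theorems are proved in Appendix A, using the lemmas of Appendix B.*

### 4.1 Selection Guarantee

**Theorem 4.1.** *In either model, for every unbalanced $\tau$, the output $X(\tau)$ is almost surely an active point of the reduced configuration. For all unbalanced $\tau,\tau'$,*

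$$\mathbb E\|X(\tau)-X(\tau')\|_2\le C_n\,d(\tau,\tau').$$

The constant does not involve the number of points, their separation, or the size of $\Omega$. The bound also holds for the Wasserstein distance between the output laws, since the seed couples them.

### 4.2 Lipschitz Guarantee

We use three assumptions.

- **B1 Continuity.** The domain $\mathcal W$ is convex and $F_w(x)$ is jointly continuous. The sets $\mathcal X_w$ lie in a fixed ball and are Hausdorff continuous in $w$.
- **B2 Finitely many solutions.** Each $\mathcal S(w)$ has at most $k$ elements.
- **B3 Upper Lipschitz solution map.** There is $v\ge0$ such that every $w$ has a neighborhood in $\mathcal W$ on which $\mathcal S(w')\subseteq\mathcal S(w)+v\|w'-w\|\mathbb B$. Here $\mathbb B$ is the closed Euclidean unit ball.

**Theorem 4.2.** *Assume B1 and B2. Let $\tau_w$ be the unsigned configuration of solutions of odd index, and let $p(\cdot\mid w)$ be the law of $X(\tau_w)$. This law is supported on $\mathcal S(w)$, and the following hold.*

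*(a) **Continuity.** The map $w\mapsto p(\cdot\mid w)$ is continuous in $\mathbb W_1$.*

*(b) **Lipschitz bound.** Under B3, for all $w,w'\in\mathcal W$,*

$$\mathbb W_1\big(p(\cdot\mid w),p(\cdot\mid w')\big)\le\mathbb E\|X(\tau_w)-X(\tau_{w'})\|_2\le C_nkv\,\|w-w'\|.$$

*(c) **Positive indices.** If the absolute values of the indices sum to at most $k$ for every $w$, then (a) and (b) also hold for a distribution supported on solutions of positive index.*

Thus, under B1–B3, assumption (1) can always be met by choosing the labels appropriately. No solution needs to persist throughout $\mathcal W$.

**Corollary 4.3 (Affine PVIs).** *Let $F_w(x)=Mx+q+Kw$ and $\mathcal X_w=\{x:Ax\le b+Bw\}$, with $M$ arbitrary. Suppose that, over a convex domain $\mathcal W$, the feasible sets are nonempty and uniformly bounded and the solution sets are finite. Then some distribution on the exact solutions satisfies (1).*

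### 4.3 Bounded-Variation Guarantee

We now drop B2 and B3. Let $\mathcal W$ be bounded, open and convex. Write $\operatorname{Var}(z)=\sum_{i=1}^p|\partial_iz|(\mathcal W)$ for the total variation of a map $z$, including its jumps.

**Theorem 4.4.** *The following hold.*

*(a) **Implicit functions.** Let $\Omega,G\subset\mathbb R^n$ be open balls. Let $f:\mathcal W\times\overline\Omega\to\mathbb R^n$ be $\rho$-Lipschitz in $w$ and $L$-Lipschitz in $z$, with $\rho,L>0$. Suppose that $f(\mathcal W\times\partial\Omega)$ avoids $G$, and that the common degree $\deg(f(w,\cdot),\Omega,g)$, $g\in G$, is nonzero. Then for almost every $g\in G$ there is a map $z_g$ with $f(w,z_g(w))=g$ for all $w$, and*

$$\int_G\operatorname{Var}(z_g)\,\mathrm dg\le C_n\,p\,2^{n/2}\rho L^{n-1}\operatorname{Vol}(\Omega)\operatorname{Vol}(\mathcal W).$$

*(b) **Variational inequalities.** Let $\mathcal X$ be a fixed nonempty compact convex set, and let $F_w(x)$ be jointly Lipschitz. For almost every $g\in\mathbb R^n$, there is a BV map $x^\star:\mathcal W\to\mathcal X$ such that $x^\star(w)$ solves the VI with operator $F_w-g$ for every $w$.*

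*(c) **Right inverses.** Every proper, locally Lipschitz map $\mathbb R^n\to\mathbb R^n$ of nonzero degree has a right inverse in $BV_{\mathrm{loc}}$.*

Part (b) assumes neither monotonicity nor any lower bound on a Jacobian. It provides labels from which exact solutions can be learned in distance. A small VI gap alone gives no rate for this distance.

**Corollary 4.5.** *In Theorem 4.4-(b), take $\mathcal W=(0,1)^p$ and fix a shift $g$ for which $x^\star$ exists. From $m$ independent uniform parameters labeled by $x^\star$, one can build an estimator $\hat x$ such that, for a fresh uniform $w$,*

$$\mathbb E\|\hat x(w)-x^\star(w)\|_2=O_p\big(\operatorname{Var}(x^\star)\,m^{-1/p}\big),$$

*where the implied constant depends only on $p$.*

## 5 Examples

### 5.1 The Factor $kv$ Is Necessary

Let $k\ge3$ be odd, $\mathcal X=[-1,k+1]$ and $\mathcal W=[-1,2]$. Put $F_w(x)=\phi(x)-w$, where

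$$\phi(x)=\begin{cases}x,&x\le0,\\ \operatorname{dist}(x,2\mathbb Z),&0\le x\le k,\\ x-k+1,&x\ge k.\end{cases}$$

The solutions are the zeros of $F_w$. There are at most $k$ of them, and B3 holds with $v=1$. The only solution at $w=-\epsilon$ is $-\epsilon$, and the only solution at $w=1+\epsilon$ is $k+\epsilon$. Letting $\epsilon\downarrow0$ shows that every distribution satisfying (1) has $H'\ge k$. Rescaling $w$ gives $H'\ge kv$.

No single-valued selection is continuous. Its image would be an interval containing $[0,k]$ on which $\phi$ is injective. This persists under small shifts, so Theorem 4.4 cannot promise continuity.

### 5.2 Finiteness Cannot Be Dropped from Corollary 4.3

Take $F_w(x)=w$ on $[0,1]$, with $w\in[-1,1]$. The solution set is $\{1\}$ for $w<0$, the whole interval for $w=0$, and $\{0\}$ for $w>0$. Assumption B3 holds, but every solution distribution jumps.

### 5.3 Exceptional Shifts Exist

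Let $\psi:[0,1]\to[0,1]$ be continuous and of unbounded variation. On $\mathcal X=[-1,2]$, let $F_w(x)$ be the distance from $(w,x)$ to the graph of $\psi$, multiplied by the sign of $x-\psi(w)$. This operator is jointly 1-Lipschitz, and its only solution is $\psi(w)$. The conclusion of Theorem 4.4-(b) therefore fails at $g=0$.

## 6 Conclusion

Solutions counted with their indices can be converted into one random solution, with a loss in stability that is polynomial in the dimension and independent of the number of solutions. Under B1–B3, this supplies the Lipschitz target distribution assumed in the analysis of flow matching. For Lipschitz operators on a fixed compact convex set, it supplies a BV solution map after almost every shift.

**Future work.** The sampler needs all solutions and their indices, which may be expensive to compute. It would be useful to know what is possible with fewer solver calls. We have not optimized the exponent $8$, and do not know whether any dependence on $n$ is necessary in Theorem 4.1. Extending Theorem 4.2 to suitable continua of solutions, such as traffic path flows, also remains open.

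## A Proofs of Main Theorems

We use four geometric facts.

- **(G1)** At each level $j\ge1$, every point lies in a cube at distance at least $3\ell_j$ from its complement. Indeed, each coordinate is at distance less than $4\ell_j$ from at most one of the $n+1$ progressions, so some color is avoided by all coordinates.
- **(G2)** Level-$j$ hulls have diameter at most $2r_j$, and each point lies in at most $\Delta$ of them. Indeed, cubes of one color are at least $2\ell_j$ apart, and hulls enlarge them by $3\ell_j/8$.
- **(G3)** If $Q'$ has larger level than $Q$ and its hull meets $Q$, then $Q'$ is eligible in every state $(Q,t)$. This follows from the diameter bound in (G2).
- **(G4)** If $Q$ is eligible in $s$ and $Q'$ is eligible in $(Q,t)$, then $Q'$ is eligible in $s$.

### A.1 Proof of Theorem 4.1

*The output is well defined.* By Lemma B.1-(a) and (G2), the number of positive-weight cubes per level is at most $\Delta$ times the number of points. The jump rate is therefore finite. By Lemma B.1-(b), it is positive in every visited state. The process thus visits infinitely many nested closed regions, with diameters tending to zero. Each contains one of the finitely many active points of the reduced configuration, so their intersection is such a point. The weights are continuous in $\tau$, so the output is jointly measurable in the seed and $\tau$.

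*Notation.* Let $\nu$ be the expected occupation measure on states, and let $T(Q)$ be the expected time during which $Q$ is eligible. The probability of visiting $Q$ is $a(Q)T(Q)$. When $a(Q)>0$,

$$\nu(\{Q\}\times\mathrm dt)=\frac{a(Q)T(Q)}{N(Q,t)}\,\mathrm dt. \tag{3}$$

Put $\beta_j=\lambda^j/\ell_j$, so that $\beta_{j+1}=\beta_j/4$. Write $\beta(Q)=\beta_j$ for a level-$j$ cube. Given a reference point $x\in\Omega$, let $D(s)$ be the expectation of $|X-x|$ for the process started at $s$. Define $\Sigma(\tau,x)=\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_{\substack{Q\ni x\\ a(Q)>0}}\beta(Q)\,T(Q)\int_0^1D(Q,t)\,\mathrm dt,\qquad 
\Sigma_2=\int D(s)\sum_{\substack{Q\ni x\\ Q\text{ eligible in }s}}\beta(Q)\ \nu(\mathrm ds). \tag{4}$$

*Coupling.* Suppose that $\tau'$ is obtained from $\tau$ by moving one point from $x$ to $x'$, and denote its weights by $a'$. By Lemma B.1-(a),

$$|a(Q)-a'(Q)|\le\beta(Q)|x-x'|,$$

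and the difference is zero unless $Q$ contains $x$ or $x'$.

The two runs agree until a ring is accepted by exactly one of them. If this never happens, their outputs agree. In a common state $s$, an eligible cube $Q$ causes a disagreement at rate $|a(Q)-a'(Q)|$. One run then continues from $(Q,t)$, where $t$ is uniform and $Q$ has positive weight for that run. The other continues from $s$.

For such a disagreement, bound $|X-X'|$ by $|X-y|+|X'-y|$, with $y\in Q\cap\{x,x'\}$. The occupation measure before disagreement is dominated by that of either run. The strong Markov property therefore gives

$$\mathbb E|X(\tau)-X(\tau')|\le|x-x'|\sum_{y\in\{x,x'\}}\big(\Sigma(\tau,y)+\Sigma(\tau',y)\big).$$

By Lemma B.4, the right side is $O(n^7)|x-x'|$. Sum over a sequence of moves, noting that moves preserve unbalancedness, and use $|\cdot|\le\|\cdot\|_2\le\sqrt n\,|\cdot|$. ∎

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

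Take $\Omega$ to be the ball in B1. The indices sum to one, so $\tau_w$ has odd cardinality.

Fix $w$, and surround its solutions by balls of a common radius smaller than half their minimum separation. By B1, $\Phi_{w'}\to\Phi_w$ uniformly on compact sets as $w'\to w$. Hence, for $w'$ close to $w$, every solution lies in one of these balls and the degree on each ball is unchanged.

Move each point of $\tau_{w'}$ to the center of its ball. By additivity of degree, cancelling pairs leaves $\tau_w$. Thus

$$d(\tau_w,\tau_{w'})\le k\max_{x'\in\mathcal S(w')}\ \min_{x\in\mathcal S(w)}\|x'-x\|_2. \tag{5}$$

The radius was arbitrarily small, so the right side tends to zero as $w'\to w$. Theorem 4.1 gives (a).

Under B3, (5) gives $d(\tau_w,\tau_{w'})\le kv\|w-w'\|$ for all $w'$ near each fixed $w$. Along a unit-speed segment $w(t)$, the function $t\mapsto d(\tau_{w(0)},\tau_{w(t)})$ is therefore continuous, with upper Dini derivative at most $kv$ everywhere. So the inequality holds for all pairs in the convex set $\mathcal W$, and Theorem 4.1 gives (b).

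For (c), use the signed configuration $\sum_{x\in\mathcal S(w)}\operatorname{ind}(x)\delta_x$. It has total charge one and at most $k$ points counted with multiplicity, so (5) is unchanged. ∎

For Corollary 4.3, B1 follows from Hoffman's error bound. Splitting the KKT system by complementarity pattern and projecting out the multipliers shows that the graph of $\mathcal S$ is a finite union of convex polyhedra. A finite convex set has at most one point, so B2 holds with $k$ equal to the number of these polyhedra. Robinson (1981, Proposition 1) states that a multifunction with such a graph is locally upper Lipschitz at every point, with one common modulus. This is B3. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

*(a).* After reflecting the target if necessary, assume that the degree is positive. By the area formula, for each $w$ and almost every $g\in G$, the equation $f(w,z)=g$ has finitely many solutions, and $D_zf$ exists and is invertible at each. Set

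$$\tau_{w,g}=\sum_{z:\,f(w,z)=g}\operatorname{sgn}\det D_zf(w,z)\ \delta_z.$$

Its total charge is the degree, so it is unbalanced. The area formula for $(w,z)\mapsto(w,f(w,z))$ shows that $\int\varphi\,\mathrm d\tau_{w,g}$ is measurable in $(w,g)$ for each Lipschitz $\varphi$. By (2) and separability, $\tau_{w,g}$ is measurable as well.

We use the following slicing theorem (Federer, 1969, §§4.3.1, 4.3.2, 4.3.8). Let $R$ be an integral $(n+1)$-current with compact support, and let $H$ be a Lipschitz map into $\mathbb R^n$. For almost every $g$, the slice $\langle R,H,g\rangle$ is a 1-current, and

$$\partial\langle R,H,g\rangle=(-1)^n\langle\partial R,H,g\rangle,\qquad 
\int\mathbf M\langle R,H,g\rangle\,\mathrm dg\le\operatorname{Lip}(H)^n\,\mathbf M(R),$$

where $\mathbf M$ denotes mass. Almost every slice of an oriented $n$-dimensional piece of $\partial R$ is its fiber counted with Jacobian signs.

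Fix $w\ne w'$ and put $\eta=\rho\|w-w'\|/L$. Apply the theorem to the cylinder $R=(0,\eta)\times\Omega$ and the $\sqrt2L$-Lipschitz map

$$H(s,z)=f\big(w+s(w'-w)/\eta,\ z\big).$$

For $g\in G$, the lateral boundary contributes nothing. The boundary of the slice is therefore $\pm(\{\eta\}\times\tau_{w',g}-\{0\}\times\tau_{w,g})$. Testing it against smooth 1-Lipschitz functions of $z$ and using (2), we find that $d(\tau_{w,g},\tau_{w',g})$ is at most the mass of the slice. Hence

$$\int_Gd(\tau_{w,g},\tau_{w',g})\,\mathrm dg\le\kappa\|w-w'\|,\qquad \kappa=2^{n/2}\rho L^{n-1}\operatorname{Vol}(\Omega). \tag{6}$$

Now set $z_g(w)=X(\tau_{w,g})$, using one seed for all $(w,g)$. For almost every seed this is defined almost everywhere. Let

$$V_i(g)=\liminf_{m\to\infty}\ m\int_{\mathcal W\cap(\mathcal W-e_i/m)}\|z_g(w+e_i/m)-z_g(w)\|_2\,\mathrm dw.$$

Moving the difference quotient onto a compactly supported test function shows that $|\partial_iz_g|(\mathcal W)\le V_i(g)$. Fatou's lemma, Theorem 4.1 and (6) give

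$$\mathbb E\int_G\sum_{i=1}^pV_i(g)\,\mathrm dg\le C_n\,p\,\kappa\operatorname{Vol}(\mathcal W).$$

Fix a seed for which the integral satisfies this bound. For almost every $g$, the map $z_g$ is undefined only on a null set. On that set, choose any solution. One exists because the degree is nonzero.

*(b).* Use the normal map $f(w,z)=F_w(\Pi_{\mathcal X}z)+z-\Pi_{\mathcal X}z$. It is Lipschitz, and $f(w,z)-z$ is uniformly bounded. For any ball $G$, a sufficiently large ball $\Omega$ therefore satisfies (a) with degree one.

If $f(w,z)=g$ and $x=\Pi_{\mathcal X}z$, then $g-F_w(x)=z-x$ lies in the normal cone to $\mathcal X$ at $x$. So $x^\star=\Pi_{\mathcal X}\circ z_g$ solves the shifted VI. It is BV because projection is 1-Lipschitz. Countably many balls $G$ cover $\mathbb R^n$.

*(c).* Let $\phi$ be the map, and fix a unit cube $U$ in the target. Apply (a) to $f(w,z)=\phi(z)-w$, with $G$ the unit ball and $\mathcal W$ a ball containing $\overline U-\overline G$. Properness supplies a suitable $\Omega$. For almost every $g\in G$, the map $y\mapsto z_g(y-g)$ is a bounded BV right inverse near $\overline U$. Multiplying a bounded BV map by the indicator of a cube preserves BV, so these inverses can be joined over a tiling by unit cubes. ∎

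For Corollary 4.5, take the smallest dyadic cube containing both $w$ and a training parameter. Output the label of the first training parameter in it. The probability $\pi_j$ that this cube has side $2^{-j}$ does not depend on $w$, and $\pi_j\le\exp(-m2^{-(j+1)p})$.

Given $w$ and $j$, the chosen parameter is uniform on that cube minus the child containing $w$. Its density is thus at most twice the uniform density on the cube. The BV Poincaré inequality, summed over cubes, bounds the expected error by a constant depending on $p$ times $\operatorname{Var}(x^\star)\sum_j\pi_j2^{-j}$. The last sum is $O(m^{-1/p})$. ∎

## B Supplementary Technical Lemmas

### B.1 Local Costs

**Lemma B.1.** *(a) The cost $c_\tau(Q)$ depends only on the points in $Q$. It is 1-Lipschitz in the position of each point and is unchanged by inserting a coincident admissible pair. It vanishes if $Q$ contains no active point of the reduced configuration.*

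*(b) If $\tau$ is unbalanced, then $N(\mathrm{root})\ge\lambda$. For every level-$j$ cube $P$ and every $t$,*

$$N(P,t)\ge\lambda^{j+1}\min\{1,\Lambda h(P)\}\ge\lambda\,a(P).$$

*Proof.* (a) A pair with an endpoint outside $Q$ can be dissolved without increasing the cost, which proves locality. The cost of each plan is 1-Lipschitz in each position, so the minimum is too.

An inserted coincident pair can be matched at no cost. Conversely, remove such a pair from a plan. If both points have other partners, match those partners to each other. If only one has another partner, leave that partner unpaired. It is active exactly when the removed unpaired point was. In both cases the triangle inequality shows that the cost does not increase. The remaining cases are immediate. The last assertion follows by using the empty plan on the reduced configuration.

(b) Let $\mathcal C$ be the family of level-$(j+1)$ cubes meeting $P$, and let $\sigma=\sum_{Q\in\mathcal C}c_\tau(Q)$. We claim that

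$$\sigma<\ell_{j+1}\quad\Longrightarrow\quad c_\tau(P)\le\sigma. \tag{7}$$

Choose an optimal plan for each $Q\in\mathcal C$. Form a graph on the points of $\tau$ whose edges are all the pairs in these plans. Its total edge length is less than $\ell_{j+1}$.

Consider a component containing a point $z\in P$. By (G1), some $Q\in\mathcal C$ has $\operatorname{dist}(z,\mathbb R^n\setminus Q)\ge3\ell_{j+1}$. Every point of the component is then more than $2\ell_{j+1}$ from the complement of $Q$. The plan for $Q$ costs less than $\ell_{j+1}$, so it pairs every active point of the component, necessarily within that component.

Use these pairs on each such component. This gives a plan of total length at most $\sigma$ that pairs every active point in $P$, proving (7).

All cubes of $\mathcal C$ are eligible in $(P,t)$ by (G3). By (7),

$$\sum_{Q\in\mathcal C}h(Q)\ge\min\{1,\sigma/\ell_{j+1}\}\ge\min\{1,c_\tau(P)/\ell_{j+1}\}\ge\min\{1,\Lambda h(P)\}.$$

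For the root, take $P=\mathbb R^n$ and $j=0$. If $\sigma<\ell_1$, the same construction would pair every active point, which is impossible for an unbalanced configuration. ∎

For the rest of this appendix, fix an unbalanced $\tau$ and a point $x\in\Omega$. Call a cube $Q$, and each state $(Q,t)$, *near* if $x\in Q^+$. The root is also near. There are at most $\Delta$ near cubes per level, and a near cube is eligible only in near states. From a near state of level $j$, the output satisfies $|X-x|\le2r_j$. Put

$$E_j=\frac1{r_j}\,\mathbb E\big[\,|X-x|\,\mathbf 1\{|X-x|\le2r_j\}\big].$$

Summing a geometric series inside the expectation gives

$$\sum_{j\ge0}E_j\le4. \tag{8}$$

### B.2 Comparison with the Unperturbed Run

**Lemma B.2.** *If $Q$ is a near cube of level $j$ with $a(Q)>0$, then for every $t$,*

$$T(Q)\,N(Q,t)\,D(Q,t)\le r_jE_j.$$

*Proof.* For each $Q'$ eligible in $(Q,t)$, consider the event that the process jumps to $Q'$ from a state in which $Q$ is eligible. By (G4), its probability is $T(Q)a(Q')$. These events are disjoint, because $Q$ is never eligible again after such a jump.

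A process started at $(Q,t)$ first jumps to $Q'$ with probability $a(Q')/N(Q,t)$. By the Markov property, the law of $X$ therefore dominates $T(Q)N(Q,t)$ times the output law from $(Q,t)$. The latter law is supported within $2r_j$ of $x$. Integrating $|X-x|$ over that ball proves the claim. ∎

### B.3 Light Levels

Let $\theta_i$ be the expected time spent in near states of level $i$. Let $B_j$ be the total weight of near cubes of level greater than $j$. Call $j\ge1$ *light* if $B_j<\lambda^{j+1}/4$, and *heavy* otherwise.

**Lemma B.3.** *We have*

$$\sum_{j\text{ light}}\beta_j\sum_{i<j}r_i\theta_i\le\frac{64\Delta}{\lambda}.$$

*Proof.* Let $M_j$ be the probability of visiting a near state of level at least $j$. Then $M_0=1$ and $M_j$ is nonincreasing. Define

$$U_j=\lambda^{j+1}\sum_{i\le j}\theta_i,\qquad \overline M_j=\sum_{i\le j}2^{i-j}M_i.$$

Consider a near level-$j$ cube $Q$ of positive weight. It satisfies $\lambda^jT(Q)\le U_{j-1}$, and Lemma B.1-(b) gives

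$$\frac{\lambda^{j+1}}{N(Q,t)}\le1+\frac1{\Lambda h(Q)}.$$

The visiting probabilities $a(Q)T(Q)$ of these cubes sum to at most $M_j$. Hence (3) gives $\lambda^{j+1}\theta_j\le M_j+(\Delta/\Lambda)U_{j-1}$, and so

$$U_j\le M_j+(\lambda+\Delta/\Lambda)U_{j-1}\le M_j+\tfrac12U_{j-1}.$$

Since $U_0\le1$, it follows that $U_j\le\overline M_j$ for all $j$.

If the process visits a near state of level greater than $j$, it enters the first such state from a near state of level at most $j$. Therefore $M_{j+1}\le B_j\sum_{i\le j}\theta_i$. For light $j$, this is at most $\overline M_j/4$. Substituting into

$$\overline M_j\le\sum_{i\le j}2^{i-j}(M_i-M_{j+1})+2M_{j+1}$$

gives $\overline M_j\le2\sum_{i\le j}2^{i-j}(M_i-M_{j+1})$. Summing over light $j$ and telescoping,

$$\sum_{j\text{ light}}\overline M_j\le2\sum_{m\ge0}2^{-m}\sum_{i\ge0}(M_i-M_{i+m+1})\le2\sum_{m\ge0}(m+1)2^{-m}=8.$$

Finally, for $i<j$ we have $\lambda^{i+1}\theta_i\le\overline M_i\le2^{j-i}\overline M_j$. Thus

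$$\beta_jr_i\theta_i=8\Delta\,4^{i-j}\lambda^i\theta_i\le\frac{8\Delta}{\lambda}\,2^{i-j}\,\overline M_j.$$

Summing over $i<j$ and then over light $j$ proves the lemma. ∎

### B.4 Total Sensitivity

**Lemma B.4.** *The quantity in (4) satisfies $\Sigma(\tau,x)=O(n^7)$, with an absolute implied constant.*

*Proof.* Suppose that $Q\ni x$ has heavy level $j$. By (G3), every near cube of larger level is eligible in $(Q,t)$. Together with (G4), this gives

$$N(Q,t)\ge\lambda^{j+1}/4,\qquad N(s)\ge\lambda^{j+1}/4\ \text{ whenever $Q$ is eligible in $s$}. \tag{9}$$

*The sum $\Sigma_1$.* For a level-$j$ cube appearing in $\Sigma_1$, we have $T(Q)D(Q,t)\le2\sum_{i<j}r_i\theta_i$. By Lemma B.3, the light levels contribute at most $128\Delta^2/\lambda$. By Lemma B.2 and (9), a heavy level $j$ contributes at most

$$\Delta\,\beta_j\,\frac{4r_jE_j}{\lambda^{j+1}}=\frac{32\Delta^2}{\lambda}E_j.$$

Using (8), we obtain $\Sigma_1\le256\Delta^2/\lambda$.

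*The sum $\Sigma_2$.* Let $J(s)$ be the least level of a cube that contains $x$ and is eligible in $s$. States with no such cube contribute nothing. All other states are near, and their inner sum in (4) is at most $2\Delta\beta_{J(s)}$.

The root has $J=1$, expected occupation time at most $1/\lambda$, and $D\le r_0$. It contributes at most $16\Delta^2\Lambda$. By Lemma B.3, the states with light $J(s)$ contribute at most $256\Delta^2/\lambda$.

It remains to treat states $(P,t)$ with heavy $J(P,t)$. Fix a near cube $P$ of level $i$, with $a=a(P)>0$. We claim that, for $j>i$,

$$\operatorname{Leb}\{t\in[0,1]:J(P,t)=j\}\le2\Lambda^{i+2-j}. \tag{10}$$

This is trivial for $j=i+1$. Suppose that $j\ge i+2$ and $J(P,t)=j$. Then $x\in P[t]$. By (G1), some level-$(j-1)$ cube contains $x$. That cube is not eligible, so its hull leaves $P[t]$. By (G2),

$$\operatorname{dist}(x,P)\le(2+t)r_{i+1}<\operatorname{dist}(x,P)+2r_{j-1}.$$

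This confines $t$ to an interval of length $2r_{j-1}/r_{i+1}$, proving (10).

When $J(P,t)=j$ is heavy, (3), Lemma B.2, Lemma B.1-(b) and (9) give

$$D(P,t)\,\nu(\{P\}\times\mathrm dt)\le\frac{a\,r_iE_i}{N(P,t)^2}\,\mathrm dt\le\frac{a\,r_iE_i}{\max\{\lambda a,\ \lambda^{j+1}/4\}^2}\,\mathrm dt.$$

Multiply by $2\Delta\beta_j$, and use (10) and $r_i/\ell_j=8\Delta\Lambda^{j-i}$. With $u_j=\lambda^j/(4a)$, the contribution of $P$ is at most

$$32\Delta^2\Lambda^2E_i\sum_{j>i}\frac{\lambda^ja}{\max\{\lambda a,\lambda^{j+1}/4\}^2}
=\frac{128\Delta^2\Lambda^2}{\lambda^2}\,E_i\sum_{j>i}\min\{u_j,u_j^{-1}\}.$$

The sequence $u_j$ is geometric with ratio $\lambda$, so the last sum is at most $2/(1-\lambda)\le3$. There are at most $\Delta$ near cubes per level. By (8), these states therefore contribute at most $1536\,\Delta^3\Lambda^2\lambda^{-2}$ in total.

Since $\Delta$, $\Lambda$ and $1/\lambda$ are all $O(n)$, we conclude that $\Sigma(\tau,x)=O(n^7)$. ∎
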